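# Offloaded Data Wears Out: The Optimal Trade-off Between Offloading and Aggregation in Nonconvex Edge-Cloud Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge-cloud learning pays for two kinds of communication: averaging updates computed on devices, and offloading raw samples to servers. This paper determines the dimension-free exchange rate between them for smooth nonconvex losses. Up to logarithmic factors, $R$ aggregation rounds and $S$ offloaded samples can guarantee an $\epsilon$-stationary point exactly when $R+\sqrt{RS}+S\epsilon/\sigma$ reaches $\beta\Delta/\epsilon^2$. Here $\beta$ is the smoothness, $\Delta$ the initial gap, and $\sigma$ the gradient noise. The lower bound allows arbitrary local training, unlimited storage and computation at the servers, and data selection by an agent that knows the distribution. It assumes that averages over a large device population arrive with a positive worst-case tolerance, which may be exponentially small. Two consequences follow. No local training rule followed by averaging saves more than a polylogarithmic factor in rounds over gradient descent, even with identically distributed devices. Moreover, offloaded data wears out: an $s$-fold reduction in rounds costs about $s^2$ new samples in every round, until the samples alone suffice. A two-timescale algorithm that uses each offloaded sample once attains the bound.**

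## I. Introduction

A network of devices can contribute to a shared model in two ways. Devices can train locally and have their updates averaged, or they can send raw samples to a server. The EdgeC3 framework of Lin et al. [1] manages both under one budget. It tunes the aggregation frequency and the offloading volume by minimizing an upper bound on the error of one training rule. That bound assumes convexity, although the intended models are neural networks.

The underlying question is how much accuracy a given amount of aggregation and offloading can buy under *any* training rule. Two improvements look plausible. 1) Devices could run a better local procedure, so that each aggregation carries more progress. 2) Servers could store offloaded samples and reuse them, so that offloading is paid for only once.

For convex problems the second improvement is real. Jin et al. [2] reduce the number of full gradients by a factor $s$ using only $\tilde O(s^2)$ stored samples in total. One might expect the same without convexity, because the devices hold practically unlimited fresh data with which to correct the server's overfitting.

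We prove that both improvements fail in the nonconvex worst case. This paper makes three **technical contributions**.

First, we prove a lower bound over all training rules, along the entire trade-off between rounds and offloaded samples (Theorem 1). Every individual loss in the hard instance is smooth and Lipschitz. The bound also covers data selection, a direction that [1] leaves for future work.

Second, we match the bound with a two-timescale schedule for a known recursive gradient estimator (Theorem 2). This determines the minimum communication cost up to logarithmic factors, and shows that an even split of the budget attains it.

Third, we develop the tools that the lower bound needs. One embeds a search in a widely branching tree into a smooth loss with no other stationary points. Another shows that an average over devices retains almost none of the progress that each device makes with its own samples.

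## II. Related Work

The closest earlier results fall into three groups.

**Offloading and local updates.** Network-aware learning [1], [3] optimizes data movement against algorithm-specific upper bounds. For convex losses, server-side samples reduce the number of rounds [4], [5] and can be reused [2]. For nonconvex losses, the standard guarantee for local SGD retains a $\beta\Delta/R$ term [6]. The methods of [7], [8] improve on it by following the trajectory of a single machine. Theorem 1 shows that some such departure from averaging is necessary. The multi-round lower bounds of [8], [9] restrict the form of the algorithm.

**Nonconvex lower bounds.** Chain constructions give tight deterministic [10] and stochastic [11] oracle bounds, and recently tight finite-sum bounds under individual smoothness [12]. They count gradient evaluations, so they do not constrain a server that examines stored losses for free. The sample complexity of such an isolated learner was raised in [13] and [14]. That is the degenerate case of our model in which aggregation is unused. A bound for that case does not imply ours, because our server also draws on an unlimited device population.

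**Adaptive data analysis.** We use the idea that accurate answers expose the samples behind them, after which those samples can be made useless [15]–[17]. Related effects separate multi-pass from one-pass gradient methods [18]. Here the attack must be built into a fixed smooth loss that the learner can read in full. Our aggregation model is a vector-valued, multi-sample form of statistical queries [19]–[21].

## III. System Model

### A. System architecture

The system has a large population of devices and one server, which represents the cloud and all edge servers together. Samples are i.i.d. from an unknown distribution $P$. Computation and storage are free.

*1) Data generation and offloading:* A stream of $L$ samples is eligible for offloading. Before each round, and once more before the output, a selector delivers some of them to the server. At most $S\le L$ are delivered in total. The selector may know $P$, the whole stream, and the history. A device whose output is heard individually can be simulated by the server, so its samples count toward $S$.

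*2) Local training and aggregation:* Each device has $n\ge1$ samples. In round $r=1,\dots,R$, where $R\ge1$, the server broadcasts any measurable map $\varphi_r$ from $n$-tuples of samples to the unit ball of any Euclidean space. It receives a vector $\hat\Phi_r$ satisfying

$$\|\hat\Phi_r-\Phi_r\|\le\zeta,\qquad \Phi_r=\mathbb E_{z_1,\dots,z_n\sim P}\,\varphi_r(z_1,\dots,z_n).\tag{1}$$

The error may depend on the instance and the history, but not on undelivered samples.

The map $\varphi_r$ can describe any number of local steps, momentum, control variates, or second-order information, suitably rescaled. It can also describe a stateful device, with $n$ the number of samples that device ever sees.

The tolerance $\zeta\in(0,1)$ represents compression error and the finiteness of the population. Some tolerance is needed in a model this general: an exact average of indicator vectors would reveal an arbitrarily fine histogram of $P$ in one round.

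### B. Training objective

The loss $f(w;z)$ is known, and $F(w)=\mathbb E_{z\sim P}f(w;z)$. The server must output $\hat w$ with $\|\nabla F(\hat w)\|\le\epsilon$. The dimension of $w$ is finite but unrestricted.

**Assumption 1.** *Every $f(\cdot;z)$ is $\beta$-smooth and $G$-Lipschitz, and $F(0)-\inf F\le\Delta$.*

**Assumption 2.** *For every $w$, $\mathbb E\|\nabla f(w;z)-\nabla F(w)\|^2\le\sigma^2$.*

## IV. Problem Formulation and Analysis

### A. Lower Bound on Convergence

Define

$$\Gamma=\frac{\beta\Delta}{\epsilon^2},\qquad V=\frac{\sigma^2}{\epsilon^2},\qquad \mathcal C(R,S)=R+\sqrt{RS}+\frac{S}{\sqrt V}.\tag{2}$$

Let $N_0=2+n+R+S+\log(L/\zeta)$, with $L\ge 1$.

**Theorem 1.** *(Limit of offloading and aggregation). There is an absolute constant $C$ with the following property. Suppose that $G\ge\sigma+\sqrt{\beta\Delta}$, that $V\ge\log^C N_0$, and that*

$$\mathcal C(R,S)\le \Gamma/\log^C N_0 .$$

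*Then there is a loss such that every protocol has $\Pr[\|\nabla F(\hat w)\|\le\epsilon]\le1/10$ for some $P$ satisfying Assumptions 1 and 2 and some answers satisfying (1).*

To interpret the theorem, let $n$ and $\log(L/\zeta)$ be polynomial in $\Gamma$, and keep the conditions on $G$ and $V$. Tildes hide powers of $\log\Gamma$. Every protocol that succeeds on all instances then needs $\mathcal C(R,S)=\tilde\Omega(\Gamma)$. In particular:

- **Local training does not save rounds.** With $S=0$, every protocol needs $\tilde\Omega(\Gamma)$ rounds, which gradient descent already achieves.
- **Offloading must continue.** Let $R=\Gamma/s$ with $\operatorname{polylog}\Gamma\le s\le\sqrt V$. Then $S=\tilde\Omega(s^2R)$, so no fixed cache sustains the speed-up as training lengthens.

### B. Problem Formulation

Let an aggregation cost $c_a$ and an offloaded sample cost $c_o$. The design problem is

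$$\text{minimize } c_aR+c_oS\quad\text{subject to}\quad \Pr[\|\nabla F(\hat w)\|\le\epsilon]\ge 3/4\ \text{ on every instance}.\tag{3}$$

The minimum ranges over $R$, $S$, and all protocols.

### C. Technical Challenges

*1) Visible losses:* The server can evaluate a stored loss everywhere. A sample must become useless along the server's path without revealing a path on which it stays useful.

*2) Smoothness:* A sample leaves only a faint trace in the model. The loss must magnify that trace without creating unintended stationary points.

*3) Powerful devices:* When $n$ is large, each device can solve the problem alone. We must show that their average still advances by only one stage per round.

## V. Two-timescale Algorithm Design

The upper bound uses the SARAH/SPIDER estimator [22], [23]. Its analysis is standard (see also [24]) and is included to identify the matching schedule.

### A. Longer-timescale control: resetting the gradient

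Training starts at $w=0$ and has $E$ epochs of $\tau$ steps. Each epoch begins by resetting an estimate $g$ of $\nabla F(w)$. There are two schedules.

- *Aggregation resets.* Set $E=R$ and $\tau=1+\lfloor S/R\rfloor$. Broadcast $\varphi=\nabla f(w;z_1)/G$ and put $g=G\hat\Phi$.
- *Sample resets.* Set $\tau=\lceil8V\rceil$ and $E=\lfloor S/(2\tau)\rfloor$. Let $g$ be the average gradient of $\tau$ new samples.

### B. Finer-timescale control: offloading

Between resets the server takes one new sample per step, in stream order.

**Algorithm 1: Procedure at the server**

1. Choose the schedule with the larger $E\sqrt\tau$, and set $\eta=1/(2\beta\sqrt\tau)$.
2. In each epoch, reset $g$ and perform $\tau$ steps $w^+=w-\eta g$.
3. After each step except the last of its epoch, offload a new sample $z$. Add $\nabla f(w^+;z)-\nabla f(w;z)$ to $g$ and discard $z$.
4. Output the starting point of a uniformly random step.

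### C. Theoretical analysis

**Lemma 1.** *If every reset has mean squared error at most $\epsilon^2/8$, then*

$$\mathbb E\|\nabla F(\hat w)\|^2\le \frac{4\beta\Delta}{E\sqrt\tau}+\frac{\epsilon^2}8 .$$

*Proof.* Smoothness and $\beta\eta\le1/2$ give

$$F(w_{j+1})\le F(w_j)-\tfrac\eta2\|\nabla F(w_j)\|^2-\tfrac\eta4\|g_j\|^2+\tfrac\eta2\|g_j-\nabla F(w_j)\|^2 .$$

Within an epoch, the increments of $g_j-\nabla F(w_j)$ are martingale differences with conditional second moment at most $\beta^2\eta^2\|g_j\|^2$. Summing over the epoch,

$$\sum_j\mathbb E\|g_j-\nabla F(w_j)\|^2\le\frac{\tau\epsilon^2}8+\frac14\sum_j\mathbb E\|g_j\|^2 .$$

Substitute this bound and telescope over all epochs. ∎

**Theorem 2.** *Under Assumptions 1 and 2, let $V\ge1$ and $\zeta\le\epsilon/(3G)$. If $\mathcal C(R,S)\ge448\Gamma$, then Algorithm 1 succeeds with probability at least $3/4$.*

*Proof.* Both schedules respect the budgets and meet the hypothesis of Lemma 1. The first has $E\sqrt\tau\ge\max\{R,\sqrt{RS}\}$.

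If $S\ge2\lceil8V\rceil$, the second has $E\sqrt\tau\ge S/(12\sqrt V)$. Otherwise $S\le18V$, so $S/\sqrt V\le5\sqrt{RS}$. In either case the better schedule has $E\sqrt\tau\ge\mathcal C/14\ge32\Gamma$. Hence $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2/4$, and Markov's inequality applies. ∎

**Corollary 1.** *Let $c_\star=\min\{c_a,\sqrt{c_ac_o},c_o\sqrt V\}$. In the regime of Section IV-A, with $\zeta\le\epsilon/(3G)$ and a long enough stream, the optimum of (3) lies between $\tilde\Omega(c_\star\Gamma)$ and $896c_\star\Gamma+c_a+c_o$.*

*Proof.* Each of the three terms of $c_\star\mathcal C(R,S)$ is at most $c_aR+c_oS$, which gives the lower bound. For the upper bound, spend $448c_\star\Gamma$ on each resource, round up, and apply Theorem 2. ∎

## VI. Proof of the Lower Bound

Sections VI-A to VI-C build a loss whose stationary points identify valid leaves of a tree of depth $T$. Section VI-D hides these leaves in the data. Sections VI-E and VI-F show that each level of the tree costs either one round or $\Omega(k)$ offloaded samples, where $k$ is a noise parameter.

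Fix integers $d\ge3$ and $T\ge1$, and a real $k\ge1$. Put

$$\ell=1+\lceil\log_2d\rceil,\qquad\theta=1/48,\qquad\lambda=\theta/100 .$$

The letter $C$ denotes absolute constants. A quantity is *tame* if it is at most $C\ell^C$. Squares and positive parts of vectors are coordinatewise, and $\odot$ is the coordinatewise product.

### A. Tools

We use two standard inequalities.

- If $X$ is uniform on the unit sphere of $\mathbb R^D$ and $e$ is a unit vector, then $\Pr[\langle X,e\rangle>t]\le e^{-Dt^2/2}$ for $t\ge0$ (the cap bound [25]).
- Let $Y$ and $Y_i$ be bounded vector-valued functions of independent variables, where $Y_i$ does not depend on the $i$th. Then $\mathbb E\|Y-\mathbb EY\|^2\le\sum_i\mathbb E\|Y-Y_i\|^2$ (Efron–Stein [26]).

**Lemma 2.** *Let $g$ be bounded and $A$-Lipschitz on a Euclidean space, and let $\delta_0>0$. There is a function $\tilde g$ with the same bounds whose gradient is $(8A/\delta_0)$-Lipschitz. Moreover, $\nabla\tilde g(x)$ lies in the closed convex hull of the gradients of $g$ at its points of differentiability within distance $\delta_0$ of $x$.*

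*Proof.* With $t=\delta_0/(8A)$, set

$$\tilde g(x)=\sup_a\inf_b\Big\{g(x+a+b)+\frac{\|b\|^2}{4t}-\frac{\|a\|^2}{2t}\Big\}.$$

This is the Lasry–Lions regularization, whose gradient is $(1/t)$-Lipschitz [27]. Since $g$ is $A$-Lipschitz, we may restrict to $\|a\|\le\delta_0/4$ and $\|b\|\le\delta_0/2$.

Suppose $\langle\nabla g,e\rangle\le c$ almost everywhere on the $\delta_0$-ball around $x$. For small $s>0$, moving $x$ to $x+se$ increases every term of the restricted formula by at most $cs$. Thus $\langle\nabla\tilde g(x),e\rangle\le c$, and separation proves the claim. ∎

Fix a smooth nonincreasing $\psi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Let $\pi(x)=x/\sqrt{1+\|x\|^2}$. This map is $1$-Lipschitz, and its second derivative is bounded independently of the dimension.

Call a map $\Theta$ *$c$-diagonal* if $\sum_j|\Theta_j\,\partial_i\Theta_j|\le c|x_i|$ for every $i$. The constants multiply under composition. Differentiation shows that $\pi$ is $1$-diagonal. Hence $\pi\otimes\pi$ and $\pi\otimes(1,1)$ are $2$-diagonal.

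Fix a smooth $\vartheta$ with $\vartheta(0)=0$ and $0\le\vartheta'\le1$, where $\vartheta'=1$ on $[-1,1]$ and $\vartheta'=0$ outside $[-2,2]$. Define the coupling

$$K(s,u)=\frac1{24}\sum_j s_j^2\,\vartheta(u_j/|s_j|),$$

where terms with $s_j=0$ are zero. Then

$$0\le\partial_{u_j}K\le|s_j|/24,\qquad|\partial_{s_j}K|\le|s_j|/4 .\tag{4}$$

Each summand has bounded second derivatives away from $s_j=0$. Together with (4), this makes $K$ $C$-smooth.

We will twice use the following implication:

$$X\ge2(u_j)_+,\quad |Y|\le|u_j|/2\quad\Longrightarrow\quad X+Y+\partial_{u_j}K-u_j\ge|s_j|/24 .\tag{5}$$

Indeed, the left side of the conclusion is at least $|u_j|/2+\partial_{u_j}K$, and $\partial_{u_j}K=|s_j|/24$ whenever $|u_j|\le|s_j|$.

### B. A cell that turns a vector into a discrete word

The cell takes a vector $m\in\mathbb R^d$. At its stationary points, one block of variables puts constant mass on words that approximate $m$.

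Let $M_i=2^i/\lambda^2$ and $\mathcal Y_i=(\{\pm4\}^d)^{M_i}$, so that $\mathcal Y_{i+1}=\mathcal Y_i\times\mathcal Y_i$. For a word $y\in\mathcal Y_i$, let $\bar y\in\mathbb R^d$ be the mean of its $M_i$ entries.

A nonnegative measure $\nu$ on $\mathcal Y_i$ is *$(\omega,r)$-good* if its mass $|\nu|$ is at most $1$ and

$$\sum_y\nu(y)\exp\big(\lambda M_i(\langle e,\bar y-\omega\rangle-r)\big)\le\tfrac14\quad\text{for all unit vectors } e.\tag{6}$$

Put $r_i=9\lambda+(i-1)\lambda/\ell$. For $p\in\mathbb R^{\mathcal Y_i}$, define

$$q_i(\omega,p)=\frac\ell\lambda\int_{r_i}^{r_{i+1}}\ \max_{\nu\ (\omega,r)\text{-good}}\ \sum_y\min\{\nu(y),p(y)\}\,dr .$$

This function has three properties.

- Good measures form a convex set. Hence $q_i$ is concave in $p$, and its supergradients lie in $[0,1]^{\mathcal Y_i}$.
- An $(\omega,r)$-good measure is $(\omega',r+\|\omega-\omega'\|)$-good. For $p\ge0$ the integrand lies in $[0,1]$, so $q_i$ is $(\ell/\lambda)$-Lipschitz in $\omega$.
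- The map $v\mapsto\min\{\sqrt\nu,v_+\}$ is $1$-Lipschitz into the unit ball. Hence $q_i(\omega,v_+^2)$ is $2$-Lipschitz in $v$.

Set $c_0=10^{-6}$. Let $Q_i(\omega,v)$ be obtained from $q_i(\omega,v_+^2)$ by Lemma 2 with $\delta_0=c_0\lambda/\ell$.

The cell's variable is $x=(x_0,v_1,\dots,v_\ell)$, with $x_0\in\mathbb R^d$ and $v_i\in\mathbb R^{\mathcal Y_i}$. Write $\omega=x_0/A$, where $A$ is a sufficiently large constant times $\ell$.

Choose a smooth $\phi$ with bounded first and second derivatives such that $4\cos2\phi(t)=t$ for $|t|\le2$. Define

$$s_1=\bigotimes_{j=1}^d\big(\cos\phi(\omega_j),\sin\phi(\omega_j)\big)^{\otimes M_1},\qquad s_{i+1}=\pi(v_i)\otimes\pi(v_i),\qquad o=\pi(v_\ell)\otimes(1,1).$$

When $\|\omega\|\le2$, the vector $s_1^2$ is the product law on $\mathcal Y_1$ whose entries have mean $\omega$. As a function of the angles, a tensor product of unit vectors $(\cos,\sin)$ has orthonormal first partials, and its second derivative along any unit direction has norm at most $\sqrt3$. Thus the first two derivatives of $s_1$ are bounded by $C$.

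With $\chi(x)=\psi(\|x\|^2/D_0^2)$, set

$$\Psi(x,u;m)=\chi(x)\Big[A\langle x_0,m\rangle+\sum_{i=1}^\ell\big(5Q_i(\omega,v_i)+K(s_i,v_i)\big)\Big]+K(\chi(x)o,u).$$

For $\|m\|\le3/2$, the norm $\|\nabla_x\Psi\|$ has a tame bound $D_1$ that is independent of $u$ and of $D_0\ge1$. Take $D_0=2(D_1+1)$.

**Lemma 3.** *If $\|m\|\le3/2$ and $\|x-\nabla_x\Psi(x,u;m)\|\le c_0$, then $\chi(x)=1$ and*

$$\sum_{y:\ \|\bar y-m\|\le\theta/4}\pi(v_\ell)(y)^2\ge\frac1{2308}.$$

*Proof.* We have $\|x\|\le D_0/2$, so $\chi=1$ near $x$. The $x_0$-block gives $\|\omega-m\|\le C\ell^2/A^2+1/A\le\lambda$.

By (4) and diagonality, the $v_i$-block of $\nabla_x\Psi-x$ is

$$5\nabla_vQ_i+\nabla_uK(s_i,v_i)+Y_i-v_i,\qquad|Y_i|\le|v_i|/2\ \text{ coordinatewise}.\tag{7}$$

Here $Y_i$ comes from the coupling to the next block. Since $\|\nabla_vQ_i\|\le2$, it follows that $\|v_i\|\le24$. Thus $1+\|v_i\|^2\le577$.

We prove two statements by induction on $i$:

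(a) some $(\omega,r_i)$-good probability measure $\nu$ satisfies $s_i^2\ge\nu/1154^2$;

(b) $q_i(\omega,(v_i)_+^2)\ge1/2$.

*Base case.* Take $\nu=s_1^2$. Hoeffding's lemma bounds the sum in (6) by $\exp(8\lambda^2M_1-9\lambda^2M_1)=e^{-2}$. This proves (a) for $i=1$.

*(a) implies (b).* By (a), $q_i(\omega,\nu)=1$. Suppose that (b) fails. Consider a point $(\omega',v')$ within $\delta_0$ of $(\omega,v_i)$ at which $q_i(\omega',(v')_+^2)$ is differentiable.

Let $\alpha'$ be a supergradient of $q_i(\omega',\cdot)$ at $(v')_+^2$. The supergradient inequality provides a differentiable majorant that touches at $v'$, so the $v$-gradient there is $2\alpha'\odot v'_+$. It also gives

$$\langle\alpha',\nu\rangle\ge q_i(\omega',\nu)-q_i(\omega',(v')_+^2)\ge\tfrac12-2\delta_0(\ell/\lambda+1)\ge\tfrac25 .$$

By Lemma 2, $\nabla_vQ_i$ is therefore within $2\delta_0$ of $2\alpha\odot(v_i)_+$ for some $\alpha\in[0,1]^{\mathcal Y_i}$ with $\langle\alpha,\nu\rangle\ge2/5$.

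The set $\{\alpha\ge1/5\}$ has $\nu$-mass at least $1/5$. Apply (5) on this set with $X=10\alpha\odot(v_i)_+$. The vector (7) then has norm at least

$$\frac1{24\cdot1154\sqrt5}-10\delta_0>c_0,$$

a contradiction.

*(b) implies (a) at the next index.* Goodness is preserved by increasing $r$ and by passing to smaller measures. So (b) supplies an $(\omega,r_{i+1})$-good measure $\nu'\le(v_i)_+^2$ with $|\nu'|\ge1/2$.

Put $\nu=\nu'\otimes\nu'/|\nu'|^2$. Its sum in (6) factorizes and is at most $(1/2)^2$. Also $s_{i+1}^2\ge\nu'\otimes\nu'/577^2\ge\nu/1154^2$. This completes the induction.

At $i=\ell$ we obtain an $(\omega,10\lambda)$-good measure $\nu'\le v_\ell^2$ of mass at least $1/2$. Take a $1/2$-net of the unit sphere with at most $5^d$ points. If $\|\bar y-\omega\|>22\lambda$, some net point $e$ has $\langle e,\bar y-\omega\rangle>11\lambda$.

By (6), such words have total $\nu'$-mass at most $5^de^{-\lambda^2M_\ell}/4\le1/4$. Hence mass at least $1/4$ lies on words whose mean is within $23\lambda\le\theta/4$ of $m$. Dividing by $577$ proves the lemma. ∎

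We use the cell at an arbitrary amplitude $a\in\mathbb R$ through

$$\bar\Psi(a,x,u;m)=a^2\,\Psi(x/|a|,u/|a|;m),\qquad\bar\Psi(0,x,u;m)=0 .$$

**Lemma 4.** *There is a tame $\Lambda_0$ such that, with $\Lambda_m=\Lambda_0(1+\|m\|)$, the function $\bar\Psi$ is $\Lambda_m$-smooth in $(a,x,u)$ and satisfies*

$$|\bar\Psi|\le\Lambda_ma^2,\qquad\|\nabla\bar\Psi\|\le\Lambda_m|a|,\qquad\|\nabla_u\bar\Psi\|\le|a| .$$

*Proof.* Write $\bar\Psi=a^2J(x/|a|)+K(|a|O(x/|a|),u)$, where $O=\chi o$. Both $J$ and $O$ are supported in the ball of radius $D_0$. Their values, derivatives, and Lipschitz constants of derivatives are tame, up to a factor $1+\|m\|$ for $J$.

For $a\ne0$, the second derivatives of the first term are homogeneous of degree zero and obey the required bound almost everywhere. The map $|a|O(x/|a|)$ has a tame first derivative and a second derivative bounded by a tame multiple of $1/|a|$. In the chain rule, the latter is multiplied by $\|\nabla_sK\|\le|a|$. So the second term is also smooth with a tame constant.

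The three displayed bounds follow from this representation and (4). They show that the gradient extends continuously by zero to $a=0$. ∎

### C. The loss

Let $\mathcal H$ be the complete tree of depth $T$ whose edges are labeled by pairs $(y,\iota)\in\mathcal Y_\ell\times\{0,\frac12\}$. Write $|h|$ for the depth of a node $h$.

A *table* assigns to each node a score $\rho(h)\in[0,1]$ and a hint $m(h)\in\mathbb R^d$. A node is *valid* if $\rho(h)\ge\theta$. A table is *navigable* if:

- the root is valid, and $\|m(h)\|\le3/2$ for all $h$;
- whenever $h$ is a valid non-leaf and $\|\bar y-m(h)\|\le\theta/4$, one of the two children of $h$ with word $y$ has score at least $0.9$.

The model $w$ consists of a number $u(h)$ for every non-root node and a cell variable $x_h$ for every non-leaf. Let $u_t=(u(h))_{|h|=t}$, and let $u[h]$ be the restriction of $u$ to the children of $h$. Use the convention $\pi(u_0)=1$.

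Define cell amplitudes by

$$\tilde a(h)=\psi(\|u_{t+1}\|^2)\,\pi(u_t)(h)\quad(|h|=t<T),\qquad a=\kappa\,\pi(\tilde a).$$

Each block of $\tilde a$ depends on only two consecutive blocks of $u$. Hence $u\mapsto a$ is $C\kappa^2$-diagonal, and its first two derivatives are bounded independently of $T$.

By Lemma 4, we can choose $\kappa\le1/100$, with $1/\kappa$ tame, so that every navigable table satisfies

$$\Big|\sum_{h'}\partial_a\bar\Psi\big(a(h'),x_{h'},u[h'];m(h')\big)\,\frac{\partial a(h')}{\partial u(h)}\Big|\le\frac{|u(h)|}2 .\tag{8}$$

Define

$$H(w;\rho,m)=6\sum_{t=1}^T\sum_{|h|=t}\rho(h)\,\pi(u_t)(h)_+^2+\sum_{|h|<T}\bar\Psi\big(a(h),x_h,u[h];m(h)\big).\tag{9}$$

The score sum is bounded by $6T$, is $C$-smooth, and has gradient norm at most $12\sqrt T$. The cells use disjoint parts of $(a,x,u)$, and $\|a\|\le\kappa$. By Lemma 4, the value, gradient norm, and smoothness of the cell sum are at most a tame multiple of $1+\max_h\|m(h)\|$.

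Let $D_2-1$ be the resulting bound on $\|\nabla H\|$ for tables with hints of norm at most $3/2$. Let $\mathrm{Hub}(w)$ equal $\|w\|^2/2$ for $\|w\|\le D_2$, and $D_2\|w\|-D_2^2/2$ otherwise. The loss is

$$f(w;\rho,m)=\mathrm{Hub}(w)-H(w;\rho,m).$$

It is **affine in the table**.

**Lemma 5.** *There is a tame $\Lambda$ with the following properties.*

*(a) If all hints have norm at most $2\sqrt k$, then $f$ is $\Lambda\sqrt k$-smooth and $\Lambda(\sqrt k+\sqrt T)$-Lipschitz.*

*(b) If the table is navigable, then $f(0)-\inf f\le\Lambda T$, and $\|\nabla f(w)\|\le1/\Lambda$ implies*

$$\sum_{\text{valid leaves }h}\pi(u_T)(h)^2\ge\tfrac14 .\tag{10}$$

*Proof.* Part (a) and the gap bound follow from the estimates above.

Suppose that $\mathcal E=-\nabla f(w)$ has norm at most $1/\Lambda\le1/100$. Then $\|w\|<D_2$, so $\mathcal E=\nabla H-w$. At a node $h$ of depth $t\ge1$,

$$\mathcal E(h)=X(h)+Y(h)+I(h)-u(h).$$

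Here $Y(h)$ is the sum in (8). The term $I(h)\ge0$ is the output of the parent's cell, and $\|I\|\le\kappa$. The score term is

$$X(h)=\frac{12\big(\rho(h)u(h)_+-\bar\rho_tu(h)\big)}{1+\|u_t\|^2},\qquad \bar\rho_t=\sum_{|h'|=t}\rho(h')\pi(u_t)(h')_+^2\le\|\pi(u_t)\|^2 .$$

At an invalid node, $X(h)\operatorname{sign}u(h)\le|u(h)|/4$. Therefore

$$\|u\,\mathbf 1_{\text{invalid}}\|\le4(\|\mathcal E\|+\kappa)\le1/10 .\tag{11}$$

If $\|u_T\|^2>1/2$, then $\|\pi(u_T)\|^2>1/3$, and (10) follows from (11).

Otherwise, take the least $t\ge0$ with $\|u_{t+1}\|^2\le1/2$. That level contributes at least $1/3$ to $\|\tilde a\|^2$, so $\|\pi(\tilde a)\|^2\ge1/4$. By (11),

$$\sum_{h\text{ valid}}a(h)^2\ge\kappa^2/5 .$$

Fix a valid $h$ with $a(h)\ne0$. Either the $x_h$-block of $\mathcal E$ has norm greater than $c_0|a(h)|$, or Lemma 3 applies to $x_h/|a(h)|$.

In the second case, note that $a(h)\neq0$ forces $\|u_{|h|+1}\|^2<1$. Hence $X\ge2u_+$ at every child with score at least $0.9$. By (5), such a child with word $y$ has

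$$\mathcal E\ge|a(h)|\,|\pi(v_\ell)(y)|/24 .$$

Navigability and Lemma 3 now show that $\mathcal E$ has norm at least $c_0|a(h)|$ on the children of $h$.

These blocks are disjoint for different $h$. Thus $\|\mathcal E\|\ge c_0\kappa/\sqrt5$, which is impossible for a large enough tame $\Lambda$. ∎

### D. The data distribution

Assume from now on that $1\le k\le S+1$. Set

$$n'=S+n,\qquad\kappa_0=\frac{\theta^2}{512},\qquad T=R+1+\Big\lceil\frac S{\kappa_0k}\Big\rceil,$$

$$b=\frac\theta{16n'},\qquad\gamma=\frac b{4(T+1)},\qquad\delta=\frac{10^{-4}}{T\sqrt k},\qquad p_*=\frac\delta{T+1}.$$

All these quantities and their inverses are polynomially bounded in $N_0$. Take $d=\lceil N_0^{C}\rceil$ for a sufficiently large $C$, independently of $k$, and put $\varrho=e^{-\sqrt d}$.

Fix a unit vector $\mu\in\mathbb R^d$. A *tag* is a vector $\xi\perp\mu$ of norm $\sqrt k$. We also use the *ideal tag* $\xi=0$.

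The hidden instance $U$ consists of independent Haar orthogonal matrices $U_{h,c}$, one for each node $h$ and each *key* $c\in\mathbb Z^{|h|}$. Let $\hat y$ be the projection of $\bar y$ onto the ball of radius $2$.

Each tag has the empty key at the root. Its keys and *readings* are then defined recursively:

$$g_\xi(h)=U_{h,c_\xi(h)}(\mu+\xi).$$

On an edge $(y,\iota)$ leaving $h$, its *pointer* is $p_\xi=\langle\hat y,g_\xi(h)\rangle$. The child's key is obtained by appending $\lfloor p_\xi/b+\iota\rfloor$ to $c_\xi(h)$.

Thus, once a tag's pointer falls in a different bin from the ideal pointer, it reads unrelated matrices throughout that subtree.

Define the *slack* of the edge for $\xi$ as

$$\min\{p_\xi-\theta/4,\ b\operatorname{dist}(p_\xi/b+\iota,\mathbb Z)\}.$$

Let $s_\xi(h)$ be the least slack on the path to $h$, with $s_\xi(\text{root})=\infty$. Put

$$\rho_\xi(h)=\operatorname{clip}_{[0,1]}\big(s_\xi(h)/\gamma-(T+1-|h|)\big),\qquad m_\xi(h)=\rho_\xi(h)g_\xi(h).$$

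A sample $z\sim P_U$ is generated in three steps.

1. Draw a uniform tag $\xi$.
2. Mark each node independently with probability $p_*$.
3. Output $\xi$ and the table $(\rho_\xi,m_\xi)$, with entries set to zero at all marked nodes and their descendants.

The loss of $z$ is the loss of its table. Hence $F$ is the loss of the mean table, denoted $(\rho,m)$.

For an edge $(y,\iota)$ with tail $h'$, define $D(\xi)=\langle\hat y,U_{h',c_0(h')}\xi\rangle$, where $c_0(h')$ is the ideal key. Call $\xi$ *quiet for $h$* if $|D(\xi)|\le\gamma\delta$ on every edge of the path to $h$. For fixed $U$ and $h$, the cap bound gives

$$\Pr_\xi[\xi\text{ is not quiet for }h]\le2T e^{-(d-1)\gamma^2\delta^2/(8k)}\le\varrho\le\delta .\tag{12}$$

**Lemma 6.** *For every $U$, the mean table is navigable, and every edge on the path to a valid node has ideal pointer at least $\theta/4$. After enlarging the tame constant $\Lambda$, the gradient variance is at most $\Lambda^2k$.*

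*Proof.* Fix $h$ and a tag that is quiet for $h$.

If all ideal slacks on the path exceed $\gamma\delta$, the tag's keys equal the ideal keys throughout. The slacks then differ by at most $\gamma\delta$. Otherwise, consider the first edge with ideal slack at most $\gamma\delta$. The keys agree at its tail, so the tag's slack there is at most $2\gamma\delta\le\gamma$. Both scores at $h$ then vanish.

In either case,

$$|\rho_\xi(h)-\rho_0(h)|\le\delta,\qquad\|m_\xi(h)-\rho_0(h)U_{h,c_0(h)}(\mu+\xi)\|\le\delta\sqrt{1+k}.$$

A sample is non-quiet or has a mark on the path with probability at most $2\delta$. Since $\mathbb E\xi=0$,

$$\mathbb E|\rho_z(h)-\rho_0(h)|\le3\delta\le\theta/8,\qquad\|m(h)-\rho_0(h)g_0(h)\|\le5\delta\sqrt{1+k}\le\theta/8 .\tag{13}$$

Therefore the root is valid and all mean hints have norm at most $3/2$. A valid node has $\rho_0(h)\ge7\theta/8$, so all ideal slacks on its path exceed $\gamma(T+1-|h|)$. This proves the claim about pointers.

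Now let $h$ be a valid non-leaf, and let $\|\bar y-m(h)\|\le\theta/4$. Then $\hat y=\bar y$, and (13) gives an ideal pointer of at least $\theta/2$. For one choice of $\iota$, the new slack is at least $b/4=\gamma(T+1)$. That child has ideal score $1$, and hence mean score at least $0.9$. The table is navigable.

Finally, each sample score has variance at most $3\delta$. The gradient of the score sum in (9) therefore has variance at most $432\delta T\le1$. The gradient of the cell sum is bounded by a tame multiple of $\sqrt k$. ∎

### E. Offloaded samples wear out

A family of tags is *spread* if distinct members satisfy $|\langle\xi,\xi'\rangle|\le\theta/(100n'^2)$. By the cap bound, a uniform tag violates this condition against a fixed tag with probability at most $\varrho$.

An edge *kills* a tag if the tag has the ideal key at the tail but not at the head. Along any path, a tag is killed at most once.

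For a family $Z$ of tags, an edge is *$Z$-free* if its ideal pointer is at least $\theta/4$ and it kills fewer than $\kappa_0k$ members of $Z$. Define

$$\mathcal R(Z,r)=\{h:\text{the path to }h\text{ has fewer than }r\text{ edges that are }Z\text{-free}\}.$$

If $|Z|\le S$, then Lemma 6 and the choice of $T$ imply

$$\text{no valid leaf belongs to }\mathcal R(Z,R+1).\tag{14}$$

Let $\mathcal F(Z,r)$ be the $\sigma$-field generated by:

- the readings of all tags of $Z$ at all nodes;
- the set $\mathcal R(Z,r)$ and all matrices at its nodes.

Membership of a node in $\mathcal R(Z,r)$ depends only on matrices at its strict ancestors. The set is closed under taking ancestors, and it grows with both $Z$ and $r$. Consequently $\mathcal F(Z,r)$ also grows with both arguments.

**Lemma 7.** *Fix families $Z$ and $B$ with $|Z|\le S$ and $|B|\le n$, such that $Z\cup B$ is spread. Let $r\ge1$. Condition on $\mathcal F(Z,r-1)$ and on all readings of $B$.*

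*(a) The matrices at nodes outside $\mathcal R(Z,r-1)$ are independent. Each is Haar distributed subject to its observed readings.*

*(b) For every node $h$, the probability that $h\notin\mathcal R(Z,r)$ while all tags of $B$ are quiet for $h$ is at most $T\varrho$.*

*Proof.* (a) Expose the readings level by level. Earlier readings determine the vectors on which each matrix of the next level is evaluated. So, given all readings, the matrices are independent with the stated laws.

For each ancestor-closed set $\mathcal K$, the event $\mathcal R(Z,r-1)=\mathcal K$ depends only on matrices at nodes of $\mathcal K$. Conditioning on this event and on those matrices leaves the others unchanged.

(b) If $h\notin\mathcal R(Z,r)$, the $r$th free edge on its path has its tail outside $\mathcal R(Z,r-1)$. Fix an edge of the path whose tail lies outside that set. It suffices to bound by $\varrho$ the probability that this edge is free while $B$ is quiet for $h$.

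Condition also on all matrices at other nodes. This fixes the ideal key at the tail. Let $U_*$ be the corresponding matrix, and let $\mathcal A\subseteq Z\cup B$ be the tags with that key. Put

$$\mu_{\mathcal A}=\mu-\frac1k\sum_{\xi\in\mathcal A}\xi .$$

Suppose that the edge is free and $B$ is quiet. Let $\mathcal I\subseteq Z$ be the tags it kills, so $|\mathcal I|<\kappa_0k$. Spreadness gives

$$\Big|\sum_{\xi\in\mathcal I}D(\xi)\Big|\le2\sqrt{2k|\mathcal I|}\le k\theta/8 .$$

Every other member of $\mathcal A$ is quiet or stays in the ideal bin, so it has $|D(\xi)|\le b$. Therefore

$$\langle\hat y,U_*\mu_{\mathcal A}\rangle=p_0-\frac1k\sum_{\xi\in\mathcal A}D(\xi)\ge\frac\theta4-\frac\theta8-n'b=\frac\theta{16}.\tag{15}$$

On the other hand, $\mu_{\mathcal A}$ is almost orthogonal to every vector on which $U_*$ has been observed. For $\xi\in\mathcal A$,

$$|\langle\mu_{\mathcal A},\mu+\xi\rangle|=\frac1k\Big|\sum_{\xi'\in\mathcal A\setminus\{\xi\}}\langle\xi',\xi\rangle\Big|\le\frac\theta{100n'} .$$

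The Gram matrix of the vectors $\mu+\xi$ has least eigenvalue at least $1/2$. Hence the projection of $\mu_{\mathcal A}$ onto their span has norm at most $\sqrt2\,\theta/100$. It contributes less than $\theta/32$ to (15).

By (a), $U_*$ sends the remaining component to a uniform point on a sphere of radius at most $\sqrt{3n'}$, in a subspace of dimension at least $d-n'$. By the cap bound, its inner product with $\hat y$ exceeds $\theta/32$ with probability at most $e^{-d/(Cn')}\le\varrho$. ∎

### F. One aggregation reveals one free edge

**Lemma 8.** *Let $Z$ be spread with $|Z|\le S$, and let $r\ge1$. Let $\varphi$ be a device map chosen as a function of $\mathcal F(Z,r-1)$, and let $\Phi$ be its mean under $P_U^n$. Then*

$$\mathbb E\big\|\Phi-\mathbb E[\Phi\mid\mathcal F(Z,r)]\big\|^2\le2p_*^{-n}(n+n'^2+T)\varrho .$$

*Proof.* Let $B$ be the $n$ tags of a device. For fixed $U$ and $B$, let $\bar\varphi$ be the mean of $\varphi$ over the marks. Let $\bar\varphi_h$ be this mean conditioned on all $n$ samples being marked at $h$. Put $\Delta_h=\bar\varphi-\bar\varphi_h$.

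The conditioning events are independent across nodes, and each has probability $p_*^n$. Bessel's inequality for their centered, normalized indicators gives

$$\sum_h\|\Delta_h\|^2\le p_*^{-n}.\tag{16}$$

Now condition on $\mathcal F(Z,r)$, which fixes $\varphi$. The complement of $\mathcal R(Z,r)$ is a disjoint union of subtrees, whose matrices are independent by Lemma 7(a). A mark at $h$ erases the entire subtree of $h$, so $\mathbb E_B\bar\varphi_h$ does not depend on that subtree's matrices. Efron–Stein yields

$$\mathbb E\big\|\Phi-\mathbb E[\Phi\mid\mathcal F(Z,r)]\big\|^2\le\mathbb E\sum_{h\notin\mathcal R(Z,r)}\|\mathbb E_B\Delta_h\|^2 .$$

Let $\mathcal Q_h$ be the event that all tags of $B$ are quiet for $h$. By Cauchy–Schwarz and (12),

$$\|\mathbb E_B\Delta_h\|^2\le2n\varrho\,\mathbb E_B\|\Delta_h\|^2+2\,\mathbb E_B\big[\|\Delta_h\|^2\mathbf 1_{\mathcal Q_h}\big].\tag{17}$$

By (16), the first terms sum to at most $2n\varrho p_*^{-n}$.

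For the second terms, $Z\cup B$ fails to be spread with probability at most $n'^2\varrho$. This case contributes at most $2n'^2\varrho p_*^{-n}$. For any other fixed $B$, the weights $\|\Delta_h\|^2$ are determined by $\mathcal F(Z,r-1)$ and the readings of $B$. Lemma 7(b) and (16) bound their contribution by $2T\varrho p_*^{-n}$. ∎

The first term of (17) explains why local training does not help. A device can advance by using up its own samples, but it then reaches nodes that almost no other device reaches in that way. This progress vanishes in the average.

### G. Proof of Theorem 1

Draw $U$ at random. Condition on the server's randomness and on the tags and marks of the $L$ stream samples, all of which are independent of $U$. The stream tags are spread except with probability $L^2\varrho\le0.01$. Assume that they are.

*1) Aggregation answers:* Let $Z_r$ be the tags delivered before round $r$, and let $Z_{R+1}$ be all delivered tags. Treating the broadcast map and $Z_r$ as fixed, the aggregator computes the conditional mean of $\Phi_r$ given $\mathcal F(Z_r,r)$. It returns this vector if (1) allows, and returns $\Phi_r$ otherwise.

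*2) A fixed selection:* A *plan* lists the delivered stream indices and their delivery times. There are at most $(1+L(R+1))^S$ plans. For each plan, consider the run in which the conditional mean is always returned.

In this run, induction shows that $\varphi_r$ is determined by $\mathcal F(Z_r,r-1)$. The output is determined by $\mathcal F(Z_{R+1},R)$.

Apply Lemma 7(b) with $B=\emptyset$ and $r=R+1$. By (14), the output's expected mass on valid leaves is at most $T\varrho$. By Lemma 8 and Markov's inequality, the probability that this run violates (1) or satisfies (10) is at most

$$2R\zeta^{-2}p_*^{-n}(n+n'^2+T)\varrho+4T\varrho .$$

*3) Arbitrary selection:* Multiplying by the number of plans gives at most $\exp(N_0^{C'}-\sqrt d)$ for an absolute constant $C'$. This is below $0.01$ by the choice of $d$.

Outside this event, whichever plan the selector produces, the actual run coincides with that plan's run and (10) fails. By Lemmas 5 and 6, the output has $\|\nabla F\|>1/\Lambda$. Averaging shows that some fixed $U$ defeats the protocol with probability at least $0.98$.

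*4) Scaling:* Recall that $d$ and $\Lambda$ do not depend on $k$. Choose

$$k=\min\big\{\max(1,S/R),\ V/\Lambda^4\big\},\qquad\varsigma=\Lambda^2\epsilon\sqrt k/\beta .$$

The condition on $V$ ensures $1\le k\le S+1$. Replace $f(w;z)$ by $\Lambda\epsilon\varsigma\,f(w/\varsigma;z)$.

The stationarity threshold becomes $\epsilon$. Every loss is $\beta$-smooth, and the gradient variance is at most $\Lambda^4\epsilon^2k\le\sigma^2$. The initial gap is at most $\Lambda^4\epsilon^2T\sqrt k/\beta$, and

$$T\sqrt k\le3R\sqrt k+\frac S{\kappa_0\sqrt k}\le C\Lambda^2\,\mathcal C(R,S).$$

Since $\Lambda$ is polylogarithmic in $N_0$, the hypothesis of the theorem gives $\Lambda^4T\sqrt k\le\Gamma$. So the gap is at most $\Delta$. Finally, the Lipschitz constant is at most

$$\Lambda^2\epsilon(\sqrt k+\sqrt T)\le\sigma+\sqrt{\beta\Delta}\le G .$$

Assumptions 1 and 2 hold, and the proof is complete. ∎

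## VII. Concluding Remarks and Future Work

For smooth nonconvex losses, the worst-case value of $R$ aggregations and $S$ offloaded samples is $R+\sqrt{RS}+S\epsilon/\sigma$, up to logarithmic factors. Storage, data selection, and local training followed by averaging cannot improve it. Continuous offloading is therefore necessary for a sustained speed-up, even when the distribution never changes.

The result has three limits. The hard instance has dimension exponential in a polynomial of the parameters, so better trade-offs may exist in moderate dimension. The aggregation error is worst-case, and we do not prove the bound for exact gradient averages. Finally, we assume a fixed distribution and fixed prices. The corresponding limits under the drift and changing costs of [1] remain open.

## References

[1] S. Lin, X. Zhang, Y. Li, C. Joe-Wong, J. Duan, and X. Chen, "EdgeC3: Online management for edge-cloud collaborative continuous learning," in *IEEE SECON*, 2023.

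[2] Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, "Reusing samples in variance reduction," arXiv:2509.02526, 2025.

[3] S. Wang, Y. Ruan, Y. Tu, S. Wagle, C. G. Brinton, and C. Joe-Wong, "Network-aware optimization of distributed learning for fog computing," *IEEE/ACM Trans. Netw.*, 2021.

[4] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity," arXiv:1507.07595, 2015.

[5] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massoulié, "Statistically preconditioned accelerated gradient method for distributed optimization," in *ICML*, 2020.

[6] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *ICML*, 2020.

[7] T. Murata and T. Suzuki, "Bias-variance reduced local SGD for less heterogeneous federated learning," in *ICML*, 2021.

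[8] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," in *NeurIPS*, 2022.

[9] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NeurIPS*, 2015.

[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[11] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[12] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[13] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, "The complexity of making the gradient small in stochastic convex optimization," in *COLT*, 2019.

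[14] R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, and E. Ullah, "Faster rates of convergence to stationary points in differentially private optimization," in *ICML*, 2023.

[15] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," in *FOCS*, 2014.

[16] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," in *COLT*, 2015.

[17] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *FOCS*, 2015.

[18] I. Amir, T. Koren, and R. Livni, "SGD generalizes better than GD (and regularization doesn't help)," in *COLT*, 2021.

[19] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, 1998.

[20] V. Feldman, C. Guzmán, and S. Vempala, "Statistical query algorithms for mean vector estimation and stochastic convex optimization," in *SODA*, 2017.

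[21] V. Feldman and B. Ghazi, "On the power of learning from $k$-wise queries," in *ITCS*, 2017.

[22] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," in *ICML*, 2017.

[23] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," in *NeurIPS*, 2018.

[24] Z. Li, H. Bao, X. Zhang, and P. Richtárik, "PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization," in *ICML*, 2021.

[25] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

[26] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[27] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, 1986.
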